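\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Len}{\mathrm{Len}}

\title{The Gromov-Wasserstein Distance is the Length Metric\\ of its Sum-of-Squares Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
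\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) distance makes the collection of metric measure spaces into a geodesic space, but it is NP-hard to evaluate. Each level of the Sum-of-Squares (SOS) hierarchy gives a semidefinite lower bound that obeys the triangle inequality, and hence has a geometry of its own. In this paper, we relate the two geometries in the case of the $L^2$ distortion. Our main result is that, on a generic class of spaces, the first level already assigns to every curve exactly its GW length. On this class, the GW distance is the length metric induced by its first semidefinite relaxation, even though the ratio of the two distances is unbounded on every open set. There is no restriction on the number of points, the dimension, or the regularity of the spaces. For measures on $\RR^d$, lengths agree without any genericity assumption at all levels $r\ge d/2+1$. The proof rounds a chain of relaxed solutions to a single transportation plan, with a loss that vanishes as the chain is refined. For arbitrary spaces, we show that every geodesic of a relaxed distance lifts to a GW geodesic of the same length, and that the polynomial gradient flows of the two geometries coincide.
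\end{abstract}

\section{Introduction}

Let $\XX=(X,d_X,\mu_X)$ and $\YY=(Y,d_Y,\mu_Y)$ be metric measure spaces. Fix $q\ge1$, and write $f_X:=d_X^q$ and $f_Y:=d_Y^q$. The $L^2$ {\em Gromov-Wasserstein} (GW) distance \cite{Mem11,Stu23} is
\begin{equation}\label{eq:gw}
\GW(\XX,\YY):=\inf_{\pi}\Big(\iint |f_X(x,x')-f_Y(y,y')|^2\,d\pi(x,y)\,d\pi(x',y')\Big)^{1/2},
\end{equation}
where $\pi$ ranges over the couplings of $\mu_X$ and $\mu_Y$. Much of the interest in this distance comes from its geometry. Sturm \cite{Stu23} showed that the resulting {\em space of spaces} is geodesic, has non-negative curvature, and supports gradient flows. To use this geometry one has to solve the non-convex quadratic program \eqref{eq:gw}, which is NP-hard \cite{BGP26,Soh26}.

{\bf Relaxed distances.} Tran, Nguyen and Soh \cite{TNS25a} apply the moment-SOS hierarchy to \eqref{eq:gw}. They obtain lower bounds
\[
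\Delta_1\le\Delta_2\le\dots\le\GW,
\]
where we write $\Delta_r$ for their $\Delta_{2,r}$. For finite spaces, $\Delta_r^2$ is the value of a semidefinite program of polynomial size. They prove that $\Delta_r$ converges to $\GW$ and that each $\Delta_r$ is a pseudo-metric. They then raise the possibility that the geodesics of $\Delta_r$ provably coincide with those of $\GW$, and they propose to develop Sturm's theory of gradient flows for $\Delta_r$.

{\bf Comparing the two geometries.} Convergence as $r\to\infty$ says little about these questions, which concern a fixed level. At a fixed level, the ratio $\Delta_r/\GW$ takes arbitrarily small values in every neighbourhood of every metric measure space, even on generic pairs (Proposition \ref{prop:sharp}). One therefore cannot compare the lengths of a curve one step at a time. One might expect that a curve which exploits these gaps at finer and finer scales is shorter for $\Delta_r$ than for $\GW$.

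\subsection{Our contributions}

Our first and main contribution is to show that this does not happen on the class $\CR_r$ of {\em $r$-rigid} spaces. Informally, a space is $r$-rigid if the relaxation that compares it with itself cannot move a point once $2r-2$ anchor points are held fixed. The class $\CR_1$ contains every space whose points have distinct distance profiles, and it is generic in the sense of Baire. For $r\ge d/2+1$, the class $\CR_r$ contains {\em all} measures on $\RR^d$. Theorem \ref{thm:main} states that $\Delta_r$ is a metric on $\CR_r$, that it induces the GW topology, that every curve in $\CR_r$ has the same length for $\Delta_r$ and for $\GW$, and that
\begin{equation}\label{eq:main}
\GW(\XX,\YY)=\inf\big\{\Len_{\Delta_r}(\gamma):\ \gamma\text{ is a curve in }\CR_r\text{ from }\XX\text{ to }\YY\big\}
\end{equation}
for all $\XX,\YY\in\CR_r$. This holds for every $r$, including $r=1$. Thus $\Delta_1$ is related to $\GW$ as the chordal distance on a surface is related to the geodesic distance.

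Our second contribution is the rounding theorem behind \eqref{eq:main}. Suppose that one solves the first level between consecutive members of a fine chain of spaces near a compact subset of $\CR_1$, and composes the couplings given by the first moments. Theorem \ref{thm:chain} bounds the distortion of the resulting plan by the sum of the relaxed distances, with leading constant one. The error terms do not depend on the numbers of points.

Our third contribution concerns arbitrary spaces. Every $\Delta_r$-geodesic agrees, up to $\Delta_r$-distance zero, with a GW geodesic of the same length. Between rigid spaces, such a geodesic exists precisely when the relaxation is exact (Theorem \ref{thm:geodesic}). Sturm's gradient flows of polynomials of order at most $2r$ are also gradient flows for $\Delta_r$ (Proposition \ref{prop:flow}). On the other hand, equality of lengths fails at every level if the rigidity hypothesis is dropped (Proposition \ref{prop:sharp}).

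{\bf Prior work.} Three lines of work are closest to ours.

First, semidefinite relaxations of \eqref{eq:gw} were introduced in \cite{VBBW16,CNKS24}. The hierarchy and its gluing lemma are due to \cite{TNS25a}, and a version for general measures appears in \cite{TNS25b}. Hur, Khoo and Wang \cite{HKW26} study a different hierarchy of lower bounds. Its second level is a metric that is H\"older-comparable to $\GW$ under a mass growth condition, but that level is still a quadratic program in the coupling. These works compare the values of the distances. To our knowledge, an identity between their length structures has not been obtained before.

Second, the geometry of $\GW$ itself is developed in \cite{Stu23,ZGGMS24,BMNN26}. Our proof of Theorem \ref{thm:geodesic} adapts Sturm's description of GW geodesics, which uses equality in Minkowski's inequality after gluing. Lemma \ref{lem:martingale} is a discrete counterpart of the averaging of velocities in Wasserstein space \cite{AGS08}.

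Third, we borrow tools from the study of graph isomorphism and constraint satisfaction. The link between doubly non-negative relaxations and completely positive maps is used in \cite{MRV24}. Rounding by conditioning is a standard technique \cite{BRS11}. Our counterexample is a circle-valued version of the construction in \cite{CFI92}, analysed as in \cite{Gri01,Sch08}; SOS lower bounds for graph isomorphism based on such constructions appear in \cite{OWWZ14}. The main new step is Proposition \ref{prop:step}, which uses the gluing lemma to turn qualitative rigidity into a quadratic error bound that is uniform on a neighbourhood.

\section{Background}

{\bf Spaces.} We will modify the spectrum of $f_X$, and so we need kernels that are not powers of metrics. A {\em space} is a triple $\XX=(X,f_X,\mu_X)$, where $(X,\mu_X)$ is a Polish probability space and $f_X\in L^2(\mu_X\otimes\mu_X)$ is symmetric. These are the gauged measure spaces of \cite{Stu23}. A metric measure space is a space with $f_X=d_X^q$; square integrability is always assumed. We identify a symmetric kernel with the Hilbert-Schmidt operator that it defines. The symbol $\|\cdot\|$ denotes the $L^2$ norm, which for kernels is the Hilbert-Schmidt norm. For $F:\RR\to\RR$, the kernel $F(f_X)$ is obtained by applying $F$ to the {\em eigenvalues} of $f_X$.

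We use the following facts from \cite{Mem11,Stu23}. The infimum in \eqref{eq:gw} is attained. After identifying spaces at distance zero, $\GW$ defines a complete geodesic metric space $\CS$. Finite spaces are dense in $\CS$, and finite metric measure spaces are dense among metric measure spaces. Two compact metric measure spaces of full support at distance zero are isometric.

A {\em curve} is a continuous map $\gamma$ defined on $[0,1]$. Its length for a pseudo-metric $D$ is $\Len_D(\gamma):=\sup\sum_iD(\gamma_{t_{i-1}},\gamma_{t_i})$, the supremum being over all partitions. It is a {\em geodesic} if $D(\gamma_s,\gamma_t)=|s-t|\,D(\gamma_0,\gamma_1)$ for all $s,t$.

{\bf The moment-SOS hierarchy.} It is convenient to state the hierarchy in probabilistic terms.

\begin{definition}
A {\em pseudo-coupling of level $r$} between $\XX$ and $\YY$ is the law $P$ of $2r$ random pairs $(x_1,y_1),\dots,(x_{2r},y_{2r})\in X\times Y$ with the following properties.
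\begin{itemize}
\item[(P1)] The pairs are exchangeable.
\item[(P2)] The point $x_{2r}$ has law $\mu_X$ and is independent of the first $2r-1$ pairs. The same holds for $y_{2r}$, with law $\mu_Y$.
\item[(P3)] For $1\le t\le r$, split the pairs into consecutive blocks $\xi,\zeta,\zeta'$ of sizes $2r-2t$, $t$ and $t$. Then $\EE[h(\xi)g(\zeta)g(\zeta')]\ge0$ for all bounded Borel functions $g$ and $h$ with $h\ge0$.
\end{itemize}
\end{definition}

For finite spaces, these are exactly the feasible points of the relaxation (S-DGW-$r$) of \cite{TNS25a}. The probability of the sequence $(i_1,j_1),\dots,(i_{2r},j_{2r})$ is the moment of $\pi_{i_1j_1}\cdots\pi_{i_{2r}j_{2r}}$, and lower moments are marginal probabilities. Condition (P2) expresses the marginal constraints. Condition (P3) and non-negativity express the localizing constraints, since every monomial is a square-free monomial times a square, and since polynomials can be homogenized using $\sum\pi_{ij}=1$.

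By iterating (P2), we see that for every $S\subset[2r]$,
\begin{equation}\label{eq:ns}
(x_i)_{i\notin S}\ \text{ are i.i.d.\ with law }\mu_X,\text{ and are independent of }(x_i,y_i)_{i\in S}.
\end{equation}
The same is true of $(y_i)_{i\notin S}$. For $j\le 2r$ and $w\in L^2(Y^j)$, we put
\[
Pw:=\EE[w(y_1,\dots,y_j)\mid x_1,\dots,x_j]\in L^2(X^j).
\]
By \eqref{eq:ns}, conditioning on all of the $x_i$ gives the same result. Exchanging $x$ and $y$ gives a pseudo-coupling $P^*$, whose operator is the adjoint. For symmetric kernels $G$ on $X$ and $H$ on $Y$, let
\begin{equation}\label{eq:dis}
\dis_P(G,H)^2:=\EE|G(x_1,x_2)-H(y_1,y_2)|^2=\|G\|^2+\|H\|^2-2\langle G,PH\rangle .
\end{equation}
The {\em distortion} of $P$ is $\dis(P):=\dis_P(f_X,f_Y)$, and $\Delta_r(\XX,\YY)$ is its infimum over pseudo-couplings of level $r$. Discarding two pairs lowers the level by one, and $\pi^{\otimes 2r}$ is a pseudo-coupling for every coupling $\pi$. Hence $\Delta_r\le\Delta_{r+1}\le\GW$.

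We record two elementary properties. The first is {\em conditioning}. For almost every $\xi$ in (P3), the conditional law $P_\xi$ of $(\zeta,\zeta')$ is a pseudo-coupling of level one between $X^t$ and $Y^t$. This follows from \eqref{eq:ns} and from testing (P3) on a countable dense family of functions $g$.

The second is {\em compactness}. Pseudo-couplings between two fixed spaces are couplings of two fixed measures. Any sequence of them thus has a subsequence whose operators converge weakly to the operator of a coupling. It suffices to test (P1)--(P3) on finite sums of products of a function of the $x_i$ and a function of the $y_i$, so the limit is a pseudo-coupling. The distortion converges by \eqref{eq:dis}. In particular, the infimum defining $\Delta_r$ is attained.

\section{Operator Description of the Hierarchy}

In this section we extract the consequences of the semidefinite constraint. The first lemma is a form of the Kraus decomposition of a completely positive map \cite{Cho75}. For a pseudo-coupling $P$ of level one, we call the law of $(x_1,y_1)$ its {\em first moment}. This is a genuine coupling, and we denote its operator by $T:L^2(Y)\to L^2(X)$.

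\begin{lemma}\label{lem:kraus}
Let $P$ have level one. There are operators $K_0=T,K_1,K_2,\dots$ from $L^2(Y)$ to $L^2(X)$ such that
\[
P(\psi\otimes\psi')=\sum_\alpha K_\alpha\psi\otimes K_\alpha\psi',\qquad \sum_\alpha K_\alpha^*K_\alpha\preceq I,\qquad \sum_\alpha K_\alpha K_\alpha^*\preceq I .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:kraus}]
By (P3), the form $(g,g'):=\EE[g(x_1,y_1)g'(x_2,y_2)]$ on bounded functions is positive semidefinite. It defines a separable Hilbert space, in which we choose an orthonormal basis $(g_\alpha)$ with $g_0=1$. For bounded $\varphi$ and $\psi$, the function $\varphi(x)\psi(y)$ has squared norm $\langle\varphi\otimes\varphi,P(\psi\otimes\psi)\rangle\le\|\varphi\|^2\|\psi\|^2$ in this space. Hence $\langle\varphi,K_\alpha\psi\rangle:=(\varphi\psi,g_\alpha)$ defines bounded operators with $K_0=T$. Parseval's identity gives
\[
\langle\varphi\otimes\varphi',P(\psi\otimes\psi')\rangle=\sum_\alpha\langle\varphi,K_\alpha\psi\rangle\langle\varphi',K_\alpha\psi'\rangle .
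\]
Take a finite partition of $X$ into sets $A_i$ of positive measure, and let $\varphi_i:=\mu_X(A_i)^{-1/2}1_{A_i}$. Then
\[
\sum_{\alpha,i}\langle\varphi_i,K_\alpha\psi\rangle^2=\sum_i\EE[\varphi_i(x_1)\varphi_i(x_2)\psi(y_1)\psi(y_2)]\le\sum_i\EE[\varphi_i(x_1)\varphi_i(x_2)\psi(y_1)^2]=\|\psi\|^2 .
\]
The inequality uses $2ab\le a^2+b^2$ and (P1), and the last equality uses (P2). Refining the partition gives $\sum_\alpha\|K_\alpha\psi\|^2\le\|\psi\|^2$. This proves the second assertion, and shows that the series in the first converges in $L^2$. The third assertion follows by symmetry.
\end{proof}

We write $|\varphi-\psi|_P^2:=\EE|\varphi(x_1)-\psi(y_1)|^2$.

\begin{lemma}\label{lem:est}
Let $P$ have level one, and let $G$ and $H$ be symmetric kernels on $X$ and $Y$.
\begin{itemize}
\item[(a)] If $F$ is $1$-Lipschitz and $F(0)=0$, then $\dis_P(F(G),F(H))\le\dis_P(G,H)$.
\item[(b)] For all $\varphi\in L^2(X)$ and $\psi\in L^2(Y)$, one has $|G\varphi-H\psi|_P\le\|G\|_{\rm op}|\varphi-\psi|_P+\dis_P(G,H)\|\psi\|$.
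\item[(c)] If the range of $H$ lies in the range of a finite-rank orthogonal projection $e$, then $\|PH-THT^*\|\le\|H\|\,\tr\big(e(I-T^*T)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Let $(\varphi_i)$ and $(\psi_j)$ be orthonormal eigenbases of $G$ and $H$, with eigenvalues $a_i$ and $b_j$.

[(a)]: We argue as in the Hoffman-Wielandt inequality \cite{HW53}. By Lemma \ref{lem:kraus}, the numbers $s_{ij}:=\sum_\alpha\langle\varphi_i,K_\alpha\psi_j\rangle^2$ have row and column sums at most one, and $\langle G,PH\rangle=\sum_{ij}s_{ij}a_ib_j$. Thus
\[
\dis_P(G,H)^2=\sum_{ij}s_{ij}(a_i-b_j)^2+\sum_i\Big(1-\sum_js_{ij}\Big)a_i^2+\sum_j\Big(1-\sum_is_{ij}\Big)b_j^2 .
\]
No term increases when $F$ is applied to the eigenvalues.

[(b)]: Define isometries from $L^2(X)$ and $L^2(Y)$ into $\big(\bigoplus_\alpha L^2(X)\big)\oplus L^2(Y)$ by
\[
J\varphi:=(\varphi,0,0,\dots)\oplus0,\qquad V\psi:=(K_\alpha\psi)_\alpha\oplus\Big(I-\sum_\alpha K_\alpha^*K_\alpha\Big)^{1/2}\psi .
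\]
Since $K_0=T$, we have $\|J\varphi-V\psi\|=|\varphi-\psi|_P$. Let $\widehat G$ act as $G$ on each copy of $L^2(X)$, and as zero on the last summand. Then
\[
JG\varphi-VH\psi=\widehat G(J\varphi-V\psi)+(\widehat GV-VH)\psi .
\]
The squared Hilbert-Schmidt norm of $\widehat GV-VH$ is $\sum_\alpha\|GK_\alpha\|^2+\|H\|^2-2\langle G,PH\rangle$. This is at most $\dis_P(G,H)^2$ because $\sum_\alpha K_\alpha K_\alpha^*\preceq I$.

[(c)]: We have $PH-THT^*=\sum_jb_j\sum_{\alpha\ge1}K_\alpha\psi_j\otimes K_\alpha\psi_j$. Its norm is at most $\sum_j|b_j|(1-\|T\psi_j\|^2)$. The claim follows since $|b_j|\le\|H\|$, and since $\psi_j$ lies in the range of $e$ whenever $b_j\ne0$.
\end{proof}

Part (a) involves only two pairs, so it holds at every level. Lemma \ref{lem:kraus} also gives a short proof of the gluing lemma of \cite{TNS25a,TNS25b} in our setting.

\begin{lemma}[Gluing lemma]\label{lem:glue}
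Let $P$ and $P'$ be pseudo-couplings of level $r$ between $\XX,\YY$ and between $\YY,\ZZ$. Draw $(x_i,y_i)_i$ from $P$ and $(y_i,z_i)_i$ from $P'$, with the sequences $x$ and $z$ conditionally independent given $y$. Then the law $PP'$ of $(x_i,z_i)_i$ is a pseudo-coupling of level $r$. Its operator is the product of the two operators, and $\dis(PP')\le\dis(P)+\dis(P')$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:glue}]
By \eqref{eq:ns}, the conditional laws of $(x_i)_{i\in S}$ and $(z_i)_{i\in S}$ given $y$ depend only on $(y_i)_{i\in S}$. The triples indexed by $S$ are therefore obtained by gluing the corresponding marginals of $P$ and $P'$. This gives the product formula, and the bound on the distortion is Minkowski's inequality. Property (P1) is clear. For (P2), note that $x_{2r}$ is independent of $(x_i,y_i)_{i<2r}$, and that $(z_i)_{i<2r}$ can be generated from $(y_i)_{i<2r}$ using independent randomness. The case of $z_{2r}$ is symmetric.

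For (P3), condition on the first $2r-2t$ triples. The remaining triples are then the gluing of two conditional laws, which are pseudo-couplings of level one between $t$-th powers. So we may assume that $r=1$. For $g(x,z)=\sum_i\varphi_i(x)\psi_i(z)$, Lemma \ref{lem:kraus} gives
\[
\EE[g(x_1,z_1)g(x_2,z_2)]=\sum_{\alpha,\beta}\Big(\sum_i\langle\varphi_i,K_\alpha K'_\beta\psi_i\rangle\Big)^2\ge0 .
\]
Such functions are dense in $L^2$ of the law of $(x_1,z_1)$, which completes the proof.
\end{proof}

In particular, $\Delta_r$ is a pseudo-metric on $\CS$.

\section{Rigid Spaces}

In this section we define the class $\CR_r$ and show that it is large. From now on, $k:=2r-2$.

A {\em pseudo-symmetry} of $\XX$ is a pseudo-coupling of level $r$ between $\XX$ and itself that has zero distortion. A Borel function $u$ on $X^{k+1}$ is an {\em invariant} if $u(x_1,\dots,x_{k+1})=u(y_1,\dots,y_{k+1})$ almost surely under every pseudo-symmetry. We write the arguments as $u(a,x)$, and we call $a\in X^k$ the {\em anchors}. There are no anchors when $r=1$.

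The functions $f_X(a_i,x)$ are invariants. By (P2), so is $\int\Phi(f_X(x,x'))\,d\mu_X(x')$ for each bounded Borel function $\Phi$, applied here pointwise. Countably many of the latter determine the {\em distance profile} $p_x$, which is the law of $f_X(x,x')$ for $x'\sim\mu_X$. Borel functions of invariants are again invariants.

\begin{definition}
The space $\XX$ is {\em $r$-rigid} if there are invariants $u_1,u_2,\dots$ such that, for a set of anchors $a$ of positive measure, the numbers $u_l(a,x)$ determine $f_X(x,\cdot)$. By this we mean that the map $x\mapsto f_X(x,\cdot)\in L^2(X)$ agrees almost everywhere with a Borel function of $(u_l(a,x))_l$; the function may depend on $a$. We let $\CR_r\subset\CS$ be the set of points that have an $r$-rigid representative.
\end{definition}

Clearly $\CR_1\subset\CR_2\subset\cdots$. Note that the definition involves no constants.

\begin{proposition}\label{prop:rigid}
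\begin{itemize}
\item[(i)] If $p_x$ determines $f_X(x,\cdot)$, then $\XX$ is $1$-rigid. These spaces contain a dense $G_\delta$ subset of $\CS$, and a dense $G_\delta$ subset of the closure of the metric measure spaces.
\item[(ii)] Every measure on $\RR^d$, with the kernel $|x-x'|^q$, is $r$-rigid for $r\ge d/2+1$.
\item[(iii)] For any spaces $\XX,\YY$ and any $\varepsilon>0$, there is a curve in $\CS$ from $\XX$ to $\YY$ of length at most $\GW(\XX,\YY)+\varepsilon$ whose interior points are finite $1$-rigid spaces. If $\XX$ and $\YY$ are metric measure spaces, the curve can be chosen to consist of metric measure spaces.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
The first assertion of (i) is immediate. We begin with an observation on finite spaces, all of whose atoms are taken to have positive mass.

[Separated kernels]: Call a kernel $g$ on a finite set $W$ {\em separated} if the sets of values $\{g(w,v):v\in W\}$ are distinct for distinct $w$. The distance profiles are then distinct. Assume that $|W|\ge4$, which can be arranged by splitting atoms. Let $\mathcal V$ be the vector space of symmetric kernels on $W$, with zero diagonal in the metric case. If $w\ne w'$ have the same set of values, pick distinct $v_1,v_2\notin\{w,w'\}$. Then $g(w,v_1)=g(w',v_1')$ and $g(w,v_2)=g(w',v_2')$ for some $v_1',v_2'$. These two linear equations are independent. The kernels that are not separated therefore lie in finitely many subspaces $L\subset\mathcal V$ of codimension two. By Minkowski's inequality, the $q$-th powers of pseudo-metrics form a convex cone in $\mathcal V$, and this cone has non-empty interior. Hence finite separated spaces are dense, both in $\CS$ and among metric measure spaces.

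[(i)]: Let $\Phi$ be a Lipschitz function of two probability measures on $\RR$, with respect to the Wasserstein distance $W_2$. For any coupling $\pi$ we have $\int W_2(p_x,p_y)^2d\pi\le\dis(\pi\otimes\pi)^2$. So $\XX\mapsto\|f_X(x,x')-\Phi(p_x,p_{x'})\|$ is continuous on $\CS$. Its infimum over $\Phi$ is upper semicontinuous, and hence vanishes on a $G_\delta$ set. On this set, $f_X(x,x')$ is a function of $(p_x,p_{x'})$. The set contains all finite separated spaces, which gives density.

[(ii)]: Center the measure. The distance profile determines $\int|x-x'|^2d\mu_X(x')$, and hence $|x|^2$. For fixed anchors, this number and the distances $|x-a_i|$ determine the products $\langle a_i,x\rangle$. Since $k\ge d$, the anchors span the linear span of the support with positive probability. In that event, these products determine $x$.

[(iii)]: Choose finite separated spaces $\XX_n$, each with at least four points and indexed by all integers, that tend to $\XX$ as $n\to-\infty$ and to $\YY$ as $n\to+\infty$. We may arrange that $\sum_n\GW(\XX_n,\XX_{n+1})\le\GW(\XX,\YY)+\varepsilon/2$. It suffices to join $\XX_n$ to $\XX_{n+1}$ with arbitrarily small excess length.

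Pull their kernels back to kernels $g_0,g_1$ on the support $W$ of an optimal coupling, so that $\|g_0-g_1\|=\GW(\XX_n,\XX_{n+1})$. Choose $g\in\mathcal V$ close to $(g_0+g_1)/2$ and outside all of the proper subspaces $L+\RR g_0$ and $L+\RR g_1$. In the metric case, choose it in the interior of the cone. The broken line from $g_0$ through $g$ to $g_1$ then avoids every $L$, except possibly at its endpoints, which represent $\XX_n$ and $\XX_{n+1}$. Its GW length is at most $\|g_0-g\|+\|g-g_1\|$.
\end{proof}

\section{Rounding Analysis}

This section converts a chain of pseudo-couplings into a single coupling. We prove the following.

\begin{theorem}\label{thm:chain}
Let $\CK\subset\CR_r$ be compact for $\Delta_r$, and let $\varepsilon>0$. There are $\eta>0$ and $C<\infty$ with the following property. Let $\XX_0,\dots,\XX_N$ be any spaces at $\Delta_r$-distance less than $\eta$ from $\CK$. Let $P_i$ be a pseudo-coupling of level $r$ between $\XX_{i-1}$ and $\XX_i$, with distortion $\delta_i$. Then
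\begin{equation}\label{eq:chain}
\GW(\XX_0,\XX_N)\le\sum_{i=1}^N\delta_i+C\Big(\sum_{i=1}^N\delta_i^2\Big)^{1/2}+\varepsilon .
\end{equation}
When $r=1$, the right-hand side also bounds the distortion of the composition of the first moments of $P_1,\dots,P_N$.
\end{theorem}

The spaces $\XX_i$ need not be rigid, and the constants depend neither on $N$ nor on the numbers of points.

The proof has three parts. We first discard the small eigenvalues, which by Lemma \ref{lem:est}(a) increases no distortion. For $\tau>0$, let
\[
f^\tau:=F_\tau(f),\qquad F_\tau(\lambda):=\mathrm{sign}(\lambda)\max(|\lambda|-\tau,0).
\]
We then show that a pseudo-coupling of distortion $\delta$ acts on $f^\tau$ as an average of couplings does, up to an error of order $\delta^2$. Replacing it by these couplings may multiply the distortion of one step by a large constant. The last part shows that the excess consists of martingale increments, which add in squares.

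For a random coupling $\pi$, we call $\EE[\pi\otimes\pi]$ its {\em two-point law}. It is a pseudo-coupling of level one, and it maps a kernel $H$ to $\EE[THT^*]$, where $T$ is the operator of $\pi$.

\begin{proposition}\label{prop:step}
Let $\XX$ be $r$-rigid and let $\tau>0$. There are $\eta>0$ and $C<\infty$ with the following property. Suppose that $\Delta_r(\XX,\ZZ)<\eta$, and that $P$ is a pseudo-coupling of level $r$ between an arbitrary space $\YY$ and $\ZZ$, with $\dis(P)\le\delta$ for some $\delta>0$. Then there is a random coupling of $\mu_Y$ and $\mu_Z$ whose two-point law $M$ satisfies
\[
\|Pf_Z^\tau-Mf_Z^\tau\|\le C\delta^2 .
\]
When $r=1$, this coupling is the first moment of $P$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Fix a pseudo-coupling $P_0$ between $\XX$ and $\ZZ$ with $\dis(P_0)<\eta$. Every condition that we impose on $\eta$ below depends only on $\XX$, $r$ and $\tau$.

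[Isolating the large eigenvalues]: Choose an interval $J=[\sigma-2\gamma,\sigma+2\gamma]\subset(0,\tau)$, with $\gamma>0$, that contains the modulus of no eigenvalue of $f_X$. Require that $\eta<\gamma$. The function $F(\lambda):=\mathrm{dist}(|\lambda|,\RR\setminus J)$ satisfies $F(f_X)=0$, so Lemma \ref{lem:est}(a) gives $\|F(f_Z)\|<\gamma$. Hence no eigenvalue of $f_Z$ has modulus in $[\sigma-\gamma,\sigma+\gamma]$.

Let $\chi$ be a $(1/\gamma)$-Lipschitz function that equals $0$ for $|\lambda|\le\sigma$ and $1$ for $|\lambda|\ge\sigma+\gamma$. Then $e_X:=\chi(f_X)$ and $e_Z:=\chi(f_Z)$ are orthogonal projections, and $\dis_{P_0}(e_X,e_Z)\le\eta/\gamma$. Their ranks are $\|e_X\|^2$ and $\|e_Z\|^2$, and their norms differ by at most $\eta/\gamma$. For small $\eta$ they therefore have the same rank $m$. The range of $f_Z^\tau$ lies in that of $e_Z$, so we may assume that $m\ge1$.

[Choosing invariants]: Let $\varphi_1,\dots,\varphi_m$ be orthonormal eigenfunctions of $f_X$ that span the range of $e_X$. Their eigenvalues are non-zero, so $\varphi_j(x)$ is a function of $f_X(x,\cdot)$. For each anchor tuple $a$ in the definition of rigidity, $\varphi_j$ is thus an $L^2$ limit of bounded functions of finitely many of the invariants. These functions can be taken from a fixed countable family. For any given accuracy, one choice of $m$ such functions then works on a set of anchors of positive measure. We obtain invariants $u_1,\dots,u_m$, bounded by some $B$, such that the matrix
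\[
\Gamma^X(a):=\big(\langle u_i(a,\cdot),e_Xu_j(a,\cdot)\rangle\big)_{i,j\le m}
\]
satisfies $\Gamma^X(a)\succeq\frac34I$ on a set of measure $\kappa>0$.

Let $\beta>0$ be a small number, to be fixed in terms of $m$, $B$ and $\kappa$. If $\eta$ is small enough, then every pseudo-coupling $S$ between $\XX$ and itself with $\dis(S)\le3\eta$ satisfies
\begin{equation}\label{eq:soft}
\langle u_j,Su_j\rangle\ge\|u_j\|^2-\beta^2\qquad\text{for all }j\le m .
\end{equation}
Otherwise, compactness would produce a pseudo-symmetry under which some $u_j$ is not invariant.

[Amplifying $P$]: Let $Q:=P^*P$, a pseudo-coupling between $\ZZ$ and itself. For a function $w$ of at most $2r$ points of $Z$, define
\[
\CE(w):=\langle w,(I-Q)w\rangle=\|w\|^2-\|Pw\|^2=\tfrac12\,\EE_Q|w(z)-w(z')|^2 .
\]
Conditional expectation is the best predictor, so $\CE(f_Z)\le\dis(P)^2\le\delta^2$. Lemma \ref{lem:est}(a), applied to $Q$, then gives $\CE(e_Z)\le\delta^2/\gamma^2$. Put $s:=\eta^2/(2\delta^2)$ and
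\[
R:=\sum_{n\ge0}\frac{s^n}{(1+s)^{n+1}}\,Q^n=\big(I+s(I-Q)\big)^{-1}.
\]
By the gluing lemma, $R$ is a convex combination of pseudo-couplings, and hence is a pseudo-coupling. Since $I-R\preceq s(I-Q)$, we have
\[
\dis(R)^2=2\langle f_Z,(I-R)f_Z\rangle\le2s\delta^2=\eta^2 .
\]
Define $w_j:=RP_0^*u_j$, a function on $Z^{k+1}$ that is bounded by $B$. The inequality $t/(1+st)^2\le1/(4s)$ for $t\ge0$ gives
\begin{equation}\label{eq:energy}
\CE(w_j)\le B^2/(4s)\le B^2\delta^2/\eta^2 .
\end{equation}
Moreover, $\|w_j\|\le\|u_j\|$ and $\dis(P_0RP_0^*)\le3\eta$. So \eqref{eq:soft} gives
\begin{equation}\label{eq:close}
\EE_{P_0}|u_j(x)-w_j(z)|^2=\|u_j\|^2+\|w_j\|^2-2\langle u_j,P_0RP_0^*u_j\rangle\le2\beta^2 .
\end{equation}

[Projecting to a basis]: For $b\in Z^k$, put $\widetilde w_j(b,\cdot):=e_Zw_j(b,\cdot)$, and let $\Gamma^Z(b)$ be the Gram matrix of these $m$ functions. Let $(a,b)$ denote the first $k$ pairs of $P_0$. By \eqref{eq:ns},
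\[
\Gamma^X_{ij}(a)=\EE_{P_0}\big[e_X(x_{k+1},x_{k+2})\,u_i(a,x_{k+1})\,u_j(a,x_{k+2})\,\big|\,a,b\big].
\]
The analogous formula, with $e_Z$, $w_i$ and $w_j$, gives $\Gamma^Z_{ij}(b)$. We subtract the two formulas and use \eqref{eq:close} and the Cauchy-Schwarz inequality to obtain
\[
\EE_{P_0}\big|\Gamma^X_{ij}(a)-\Gamma^Z_{ij}(b)\big|\le B^2\eta/\gamma+2\sqrt{2m}\,B\beta .
\]
We now fix $\beta$, and then $\eta$, so small that Markov's inequality gives $\|\Gamma^X(a)-\Gamma^Z(b)\|_{\rm op}\le\frac14$ with probability at least $1-\kappa/2$. The set
\[
\Omega:=\{b\in Z^k:\ \Gamma^Z(b)\succeq\tfrac12I\}
\]
then has measure at least $\kappa/2$. For $b\in\Omega$, the $m$ functions $\widetilde w_j(b,\cdot)$ form a basis of the $m$-dimensional range of $e_Z$, and
\begin{equation}\label{eq:frame}
\sum_j\widetilde w_j(b,\cdot)\otimes\widetilde w_j(b,\cdot)\succeq\tfrac12e_Z .
\end{equation}
Next, condition $Q$ on its first $k$ pairs and apply Lemma \ref{lem:est}(b) with $G=H=e_Z$. Taking the $L^2$ norm over these pairs and using \eqref{eq:energy}, we get
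\begin{equation}\label{eq:energy2}
\CE(\widetilde w_j)^{1/2}\le\CE(w_j)^{1/2}+B\,\CE(e_Z)^{1/2}\le2B\delta/\eta .
\end{equation}

[Rounding]: Let $\xi$ denote the first $k$ pairs of $P$, and let $b\in Z^k$ be their second coordinates. Let $T_\xi$ be the operator of the first moment of $P_\xi$. Since $y_{k+1}$ is independent of $\xi$, Jensen's inequality gives $\|P\widetilde w_j\|^2\le\EE\|T_\xi\widetilde w_j(b,\cdot)\|^2$. Equivalently,
\[
\EE\big\langle\widetilde w_j(b,\cdot),(I-T_\xi^*T_\xi)\widetilde w_j(b,\cdot)\big\rangle\le\CE(\widetilde w_j).
\]
The operator $I-T_\xi^*T_\xi$ is positive semidefinite. Summing over $j$ and using \eqref{eq:frame} and \eqref{eq:energy2}, we find
\begin{equation}\label{eq:var}
\EE\big[\tr\big(e_Z(I-T_\xi^*T_\xi)\big)\,\big|\,b\in\Omega\big]\le\frac{16mB^2}{\kappa\eta^2}\,\delta^2 .
\end{equation}
Our random coupling is the first moment of $P_\xi$, with $\xi$ drawn conditionally on $b\in\Omega$. By \eqref{eq:ns}, $b$ is independent of the last two pairs. Hence $\EE[P_\xi f_Z^\tau\mid b\in\Omega]=Pf_Z^\tau$, and
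\[
Pf_Z^\tau-Mf_Z^\tau=\EE\big[P_\xi f_Z^\tau-T_\xi f_Z^\tau T_\xi^*\,\big|\,b\in\Omega\big].
\]
The proposition now follows from Lemma \ref{lem:est}(c), \eqref{eq:var}, and the bound $\|f_Z^\tau\|\le\|f_X\|+\eta$. When $r=1$ there is nothing to condition on, so the coupling is the first moment of $P$.
\end{proof}

\begin{lemma}\label{lem:martingale}
Let $g_0,\dots,g_N$ be symmetric kernels on probability spaces $X_0,\dots,X_N$. Let $\pi_1,\dots,\pi_N$ be independent random couplings of consecutive spaces, with two-point laws $M_1,\dots,M_N$, and let $\pi$ be their composition. Then
\[
\big(\EE\,\dis_{\pi\otimes\pi}(g_0,g_N)^2\big)^{1/2}\le\sum_i\|g_{i-1}-M_ig_i\|+\Big(\sum_i\dis_{M_i}(g_{i-1},g_i)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:martingale}]
Given the couplings, run two independent copies of the Markov chain that they define. Let $W_i\in X_i^2$ be the pair of positions at time $i$. The couplings are independent, so after averaging over them, $(W_i)$ is a Markov chain in which $(W_{i-1},W_i)$ has law $M_i$. The left-hand side is the $L^2$ norm of
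\[
g_N(W_N)-g_0(W_0)=\sum_i(M_ig_i-g_{i-1})(W_{i-1})+\sum_i\big(g_i(W_i)-(M_ig_i)(W_{i-1})\big).
\]
We bound the first sum by the triangle inequality. The terms of the second sum are martingale increments, and hence are orthogonal. The $i$-th has norm at most $\dis_{M_i}(g_{i-1},g_i)$, because $(M_ig_i)(W_{i-1})$ is the best predictor of $g_i(W_i)$ from $W_{i-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
[Choosing the constants]: By Lemma \ref{lem:est}(a), the function $\XX\mapsto\|f_X-f_X^\tau\|$ is $1$-Lipschitz for $\Delta_r$. It decreases to zero as $\tau\to0$. By Dini's theorem, we can fix $\tau$ so that it is at most $\varepsilon/4$ on $\CK$. We cover $\CK$ by finitely many of the balls given by Proposition \ref{prop:step}, with their radii halved. This yields $\eta\le\varepsilon/4$ and $C_0$ such that the conclusion of that proposition holds, with constant $C_0$, for every $\ZZ$ in the $\eta$-neighbourhood of $\CK$. Let $A$ be a bound for $\|f_Z\|$ on this neighbourhood.

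[Composing the couplings]: Let $f_i$ be the kernel of $\XX_i$, and put $g_i:=f_i^\tau$. We use only that $\dis(P_i)\le\delta_i$, so by a limiting argument we may assume that $\delta_i>0$. Draw independently the random couplings that Proposition \ref{prop:step} associates with $P_1,\dots,P_N$. Lemma \ref{lem:est}(a) gives $\|g_{i-1}-P_ig_i\|\le\dis_{P_i}(g_{i-1},g_i)\le\delta_i$. Hence
\[
\|g_{i-1}-M_ig_i\|\le\delta_i+C_0\delta_i^2 .
\]
By \eqref{eq:dis}, we also have
\[
\dis_{M_i}(g_{i-1},g_i)^2=\dis_{P_i}(g_{i-1},g_i)^2+2\langle g_{i-1},(P_i-M_i)g_i\rangle\le(1+2AC_0)\delta_i^2 .
\]
Finally, $\|f_0-g_0\|$ and $\|f_N-g_N\|$ are at most $\varepsilon/2$. Put $\rho^2:=\sum_i\delta_i^2$. By Lemma \ref{lem:martingale}, some realization $\pi$ of the composition satisfies
\[
\dis_{\pi\otimes\pi}(f_0,f_N)\le\sum_i\delta_i+C_0\rho^2+(1+2AC_0)^{1/2}\rho+\varepsilon .
\]
This proves \eqref{eq:chain} when $\rho\le1$. When $\rho>1$, it suffices to take $C\ge2A$, since every coupling has distortion at most $2A$. For $r=1$ the couplings are the first moments, and are not random.
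\end{proof}

\section{Metric Properties}

In this section we compare the geometry of $\Delta_r$ with that of $\GW$. We begin with our main result.

\begin{theorem}\label{thm:main}
Let $r\ge1$.
\begin{itemize}
\item[(i)] If $\XX\in\CR_r$ and $\YY_n$ are arbitrary spaces with $\Delta_r(\XX,\YY_n)\to0$, then $\GW(\XX,\YY_n)\to0$. In particular, $\Delta_r$ is a metric on $\CR_r$, and it induces the same topology as $\GW$.
\item[(ii)] Every curve $\gamma$ in $\CR_r$ satisfies $\Len_{\Delta_r}(\gamma)=\Len_{\GW}(\gamma)$, where both sides may be infinite.
\item[(iii)] The length metric induced by $\Delta_r$ on $\CR_r$ is $\GW$; that is, \eqref{eq:main} holds. The same is true within the class of $r$-rigid metric measure spaces.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
[(i)]: Theorem \ref{thm:chain}, with $\CK=\{\XX\}$ and $N=1$, gives $\limsup_n\GW(\XX,\YY_n)\le\varepsilon$ for every $\varepsilon>0$.

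[(ii)]: By (i), the two distances have the same curves. The inequality $\Len_{\Delta_r}\le\Len_{\GW}$ is clear, so we may assume that $\Len_{\Delta_r}(\gamma)<\infty$. Fix $s<t$, and let $\ell$ be the $\Delta_r$-length of $\gamma$ on $[s,t]$. Apply Theorem \ref{thm:chain} with $\CK$ the image of $\gamma$, and with optimal pseudo-couplings along a partition of $[s,t]$. Then $\sum_i\delta_i\le\ell$ and $\sum_i\delta_i^2\le\ell\max_i\delta_i$. By uniform continuity, the last quantity tends to zero with the mesh of the partition. Letting first the mesh and then $\varepsilon$ tend to zero, we obtain $\GW(\gamma_s,\gamma_t)\le\ell$. Summing over a partition of $[0,1]$ gives $\Len_{\GW}(\gamma)\le\Len_{\Delta_r}(\gamma)$.

[(iii)]: By (ii), every curve in \eqref{eq:main} has length at least $\GW(\XX,\YY)$. The curves of Proposition \ref{prop:rigid}(iii) lie in $\CR_r$ and come arbitrarily close to this value.
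\end{proof}

It follows that $\Delta_r$ and $\GW$ have the same absolutely continuous curves in $\CR_r$, with the same metric derivatives. Strong upper gradients, and curves of maximal slope with respect to them, are defined through these notions alone \cite[Chapter 1]{AGS08}. They are therefore the same for the two distances, for every functional on $\CR_r$.

The theorem also has a computational reading. Given a curve of finite length in $\CR_1$, take $N+1$ equally spaced snapshots, approximate each by a finite space to accuracy $o(1/N)$, and solve the first level between consecutive ones. The sum of the $N$ relaxed distances converges to the GW length of the curve. By Theorem \ref{thm:chain}, composing the first moments gives a plan whose distortion is at most this length plus $o(1)$.

\subsection{Geodesics and gradient flows}

We now turn to statements about arbitrary spaces.

\begin{theorem}\label{thm:geodesic}
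Let $(\XX_t)$ be any $\Delta_r$-geodesic. There is a GW geodesic $(\XX'_t)$ of the same length such that $\Delta_r(\XX_t,\XX_t')=0$ for all $t$. Moreover, for $\XX,\YY\in\CR_r$ the following are equivalent:
\begin{itemize}
\item[(a)] $\XX$ and $\YY$ have a $\Delta_r$-midpoint in $\CS$;
\item[(b)] $\Delta_r(\XX,\YY)=\GW(\XX,\YY)$;
\item[(c)] every GW geodesic from $\XX$ to $\YY$ is a $\Delta_r$-geodesic.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:geodesic}]
Let $D:=\Delta_r(\XX_0,\XX_1)$ and $\ZZ:=\XX_{1/2}$, and let $f_t$ be the kernel of $\XX_t$. For $t\ne\frac12$, let $P_t$ be an optimal pseudo-coupling between $\ZZ$ and $\XX_t$. Under $P_t$, the random variable
\[
V_t:=\frac{f_t(x_1,x_2)-f_Z(z_1,z_2)}{t-\frac12}
\]
has $L^2$ norm $D$. Take $s<\frac12<t$, and glue $P_s^*$ to $P_t$ along $\ZZ$. Then
\[
(t-s)D\le\dis(P_s^*P_t)=\big\|(t-\tfrac12)V_t+(\tfrac12-s)V_s\big\|\le(t-s)D .
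\]
Equality forces $V_s=V_t$ almost surely. These two variables are conditionally independent given $(z_1,z_2)$, so both equal a symmetric function $v(z_1,z_2)$. By varying $s$ and $t$ separately, we see that $v$ depends on neither. Put $\XX'_t:=(Z,f_Z+(t-\frac12)v,\mu_Z)$. Then $P_t$ has zero distortion between $\XX'_t$ and $\XX_t$. For all $s,t$ we conclude that
\[
|t-s|D=\Delta_r(\XX'_s,\XX'_t)\le\GW(\XX'_s,\XX'_t)\le|t-s|\,\|v\|=|t-s|D .
\]
This proves the first assertion.

Assume (a). The same argument, restricted to $t\in\{0,\frac12,1\}$, gives spaces $\XX'_0,\XX'_1$ at $\Delta_r$-distance zero from $\XX,\YY$ with $\GW(\XX_0',\XX_1')=\Delta_r(\XX,\YY)$. Theorem \ref{thm:main}(i) then gives (b). The triangle inequality and $\Delta_r\le\GW$ show that (b) implies (c). Finally, (c) implies (a) because GW geodesics exist.
\end{proof}

Next we consider polynomial functionals in the sense of \cite{Stu23}. Let $2\le n\le2r$, and let $u:\RR^{\binom n2}\to\RR$ be $\lambda$-convex for some $\lambda\in\RR$, with a Lipschitz gradient. Define
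\[
U(\XX):=\int u\big((f_X(x_i,x_j))_{i<j}\big)\,d\mu_X^{\otimes n}.
\]
For fixed $(X,\mu_X)$, this is a function of the symmetric kernel with a Lipschitz gradient in $L^2$. The equation $\dot f_t=-\nabla U(f_t)$ thus has a unique solution from any initial kernel. Let $\XX_t:=(X,f_t,\mu_X)$.

\begin{proposition}\label{prop:flow}
The curve $(\XX_t)$ is the gradient flow of $U$ both for $D=\GW$ and for $D=\Delta_r$, in the sense of the evolution variational inequality: for every space $\YY$ and every $t\ge0$,
\[
\frac12\frac{d^+}{dt}D(\XX_t,\YY)^2+\frac\lambda2\binom n2D(\XX_t,\YY)^2\le U(\YY)-U(\XX_t).
\]
Here $d^+/dt$ is the upper right derivative.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
Let $P$ attain $D(\XX_t,\YY)$, where $P=\pi^{\otimes2r}$ if $D=\GW$. By $\lambda$-convexity,
\[
U(\YY)-U(\XX_t)\ge\sum_{i<j}\EE\big[\partial_{ij}u\cdot\big(f_Y(y_i,y_j)-f_t(x_i,x_j)\big)\big]+\frac\lambda2\binom n2\dis(P)^2 ,
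\]
where $\partial_{ij}u$ is evaluated at the kernel values of $x_1,\dots,x_n$. By \eqref{eq:ns}, we may replace $f_Y(y_i,y_j)$ by $(Pf_Y)(x_i,x_j)$. The sum then equals $\langle\nabla U(f_t),Pf_Y-f_t\rangle$. By \eqref{eq:dis}, this is the derivative at $s=t$ of $\frac12\dis_P(f_s,f_Y)^2$. The latter function dominates $\frac12D(\XX_s,\YY)^2$ and agrees with it at $s=t$.
\end{proof}

\subsection{Spaces that are not rigid}

The last result shows that Theorem \ref{thm:main} needs a hypothesis on the spaces, and that for Euclidean spaces the level has to grow with the dimension.

\begin{proposition}\label{prop:sharp}
Let $r\ge1$ and $n:=6r+1$. There is a GW-Lipschitz curve of compactly supported measures on $\RR^{n^2}$ that has $\Delta_r$-length zero, and whose endpoints are at positive GW distance. Moreover, every neighbourhood of every metric measure space contains pairs of finite $1$-rigid metric measure spaces for which $\Delta_r/\GW$ is arbitrarily small.
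\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
[The spaces]: Let $\TT$ be the group of reals modulo one. Given $b\in[0,\frac12]$, put $b_1:=b$ and $b_v:=0$ for $2\le v\le n$. Let $X_b$ consist of the pairs $(v,\alpha)$ with $v\in[n]$, $\alpha\in\TT^{[n]\setminus\{v\}}$ and $\sum_u\alpha_u=b_v$. This is a disjoint union of $n$ tori, and we give it the uniform measure.

Embed $X_b$ in $\RR^n\times\mathbb C^{\binom n2}=\RR^{n^2}$ as follows. The first component of $(v,\alpha)$ is the $v$-th unit vector. Its coordinate $\{v,u\}$ is $e^{2\pi i\alpha_u}$ if $v<u$, and $e^{-2\pi i\alpha_u}$ if $v>u$. Its other coordinates vanish. The distance between $(v,\alpha)$ and $(v,\alpha')$ then depends only on $\alpha-\alpha'$. For $u\ne v$, the squared distance between $(v,\alpha)$ and $(u,\alpha')$ is
\[
2n-2+|1-e^{2\pi i(\alpha_u+\alpha'_v)}|^2 .
\]
Shifting one coordinate of the first torus shows that $b\mapsto\XX_b$ is GW-Lipschitz. In $X_0$ we can pick one point in each connected component with all mutual distances equal to $\sqrt{2n-2}$. In $X_b$, such a choice forces $\sum_vb_v=0$ in $\TT$. Hence $\GW(\XX_0,\XX_{1/2})>0$.

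[Local isometries]: Consider arrays $\theta$ with entries $\theta_{vu}=-\theta_{uv}\in\TT$ for $u\ne v$. For $S\subset[n]$ with $|S|\le3r$, let $\lambda_S$ be the uniform law on the arrays with $\sum_u\theta_{vu}=b_v$ for all $v\in S$. Such arrays exist, since the constraints can be met using the entries that involve one fixed vertex outside $S$.

The characters of the group of arrays are indexed by antisymmetric integer arrays $\chi$. We say that $\chi$ is {\em carried} by $S$ if $\chi_{vu}=0$ whenever $u,v\notin S$, and that it is a {\em gradient} if $\chi_{vu}=c_v-c_u$ for some integers $c_v$. Let $\chi$ be carried by $S$. If it is not a gradient, then its character has mean zero under $\lambda_S$. If it is a gradient, then $c$ is constant outside $S$, and we normalize this constant to be zero. The character then equals $e^{2\pi i\sum_vc_vb_v}$ almost surely. Any two sets of size at most $3r$ miss a common vertex, so the normalization does not depend on $S$. The mean $\ell(\chi)$ is therefore the same for all $S$ that carry $\chi$. In particular, for $S'\subset S$, the rows of $\theta$ indexed by $S'$ have the same law under $\lambda_S$ and $\lambda_{S'}$.

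[The pseudo-coupling]: Draw $x_i=(v_i,\alpha^i)\in X_0$ independently for $i\le2r$. Draw $\theta$ from $\lambda_{\{v_1,\dots,v_{2r}\}}$, and put $y_i:=(v_i,\alpha^i+\theta_{v_i\cdot})\in X_b$. All distances are preserved, and (P1) is clear. Property (P2) follows from the consistency just noted and from the translation invariance of the uniform measure.

For (P3), fix the points $x_i$ of the block $\xi$, and let $S_0$ be the set of their vertices. For $\mathbf v\in[n]^t$, let $G_{\mathbf v}(\theta)$ be $h(\xi)^{1/2}$ times the average of $g(\zeta)$ over the blocks $\zeta$ with vertices $\mathbf v$. This function depends only on the rows of $\theta$ indexed by $S_0\cup\mathbf v$. We have to show that
\[
\sum_{\mathbf v,\mathbf v'}\int G_{\mathbf v}G_{\mathbf v'}\,d\lambda_{S_0\cup\mathbf v\cup\mathbf v'}\ge0 .
\]
Approximate each $G_{\mathbf v}$ in $L^2(\lambda_{S_0\cup\mathbf v})$ by trigonometric polynomials in these rows. It then suffices to show that the matrix $\ell(\chi-\chi')$, indexed by the arrays carried by sets of the form $S_0\cup\mathbf v$, is positive semidefinite. This matrix is block diagonal, with one block for each class modulo gradients. Any three of its indices are carried by a common set of size at most $2r+t\le3r$. So within the class of $\chi_0$ we have
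\[
\ell(\chi-\chi')=\ell(\chi-\chi_0)\,\overline{\ell(\chi'-\chi_0)} .
\]
Each block is thus positive semidefinite. We conclude that $\Delta_r(\XX_0,\XX_b)=0$ for all $b$.

[Localizing the example]: Take a finite metric measure space in the given neighbourhood. Replace one of its atoms by a small rescaled copy of $\XX_b$ of the same mass, all of whose points keep the distances of that atom to the other atoms. The construction above applies unchanged, with $y_i:=x_i$ for points outside the copy. The spaces with $b=0$ and $b=\frac12$ are again at $\Delta_r$-distance zero and are not isometric. Approximating them by finite separated metric measure spaces proves the last assertion.
\end{proof}

\section{Conclusions and Future Directions}

We have shown that, on generic spaces, the first level of the SOS hierarchy determines the topology, the lengths of curves, and the curves of maximal slope of the GW distance. It also determines the distance itself, as an infimum of lengths. Higher levels enlarge the class of spaces on which this is true, but on generic spaces they do not change any length. The identity \eqref{eq:main} does not give a polynomial time algorithm for $\GW$, since it leaves the task of finding a short curve.

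Several questions remain. The constants in Theorem \ref{thm:chain} come from compactness, and explicit values for natural families of shapes would be useful in computations. For measures on $\RR^d$, the smallest level at which all lengths agree is at least of order $\sqrt d$ and at most $\lceil d/2\rceil+1$; we do not know whether the first level suffices in $\RR^3$. Our proof uses the Hilbert-Schmidt structure throughout, and it does not treat the $L^p$ distortion for $p\ne2$. Finally, Theorem \ref{thm:geodesic} suggests asking whether the length metric of $\Delta_r$ on all of $\CS$ is the quotient of $\GW$ by the relation $\Delta_r=0$.

\end{document}
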